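# Structure-Adaptive and Accelerated Derivative-Free Optimization with Arbitrary Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of the smooth term are needed in composite convex minimization when the solution has low-dimensional structure. In dimension $d$ and with condition number $\kappa$, accelerated coordinate and random-direction methods spend about $d\sqrt\kappa$ scalar queries to halve the error. We prove that $\tilde O(d+\sqrt{d\delta\kappa})$ function values suffice, where $\delta$ is the intrinsic dimension of the solution. This holds for every convex constraint, with $\delta$ the squared Gaussian width of the tangent cone. It also holds for every decomposable norm, including the nuclear norm, with both strong convexity and smoothness assumed only in restricted form. When $\delta\kappa\le d$, halving the error therefore costs as much as polylogarithmically many gradients. Both results come from one accelerated method that accepts an arbitrary convex regularizer. Its analysis uses the Brascamp–Lieb inequality and Klartag's Poincaré inequality for log-concave measures.

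## 1. Introduction

We study the problem
$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+g(x)\}.\tag{1}$$
The function $f:\mathbb R^d\to\mathbb R$ is convex with a Lipschitz gradient. The term $g$ is a known proper closed convex function, possibly the indicator of a set.

We access $f$ through queries that return one exact real number: a value $f(x)$ or a directional derivative $\langle\nabla f(x),v\rangle$. Coordinate methods use the special case $v=e_i$. We count queries only, and $\tilde O$ hides logarithmic factors.

### 1.1 Randomized directional methods and their acceleration

For an $L$-smooth function and initial Euclidean distance $R$, accelerated random search reaches accuracy $\epsilon$ in $O(d\sqrt{LR^2/\epsilon})$ queries (Nesterov and Spokoiny, 2017). APCG (Lin et al., 2014) and APPROX (Fercoq and Richtárik, 2015) obtain such rates with coordinate-wise smoothness constants when $g$ is separable. Variance reduction handles non-separable $g$ (Hanzely et al., 2020). In each case the accelerated iteration count is multiplied by $d$.

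Better bounds are known without constraints. Dvurechensky et al. (2021) obtain $\tilde O(\sqrt{dLR_1^2/\epsilon})$, where $R_1$ is the initial $\ell_1$ distance and $L$ is the Euclidean smoothness constant. This is the closest predecessor of our rate. Yue et al. (2023) replace the dimension by spectral sums of the Hessian. In unconstrained problems the gradient vanishes at the solution, and so does the noise of a random-direction estimate. An active constraint or a non-smooth regularizer removes this property. Methods based on compressed sensing (Wang et al., 2018) need sparse gradients, whereas the gradient at a sparse Lasso solution is typically dense.

With a full gradient oracle, a small feasible set can reduce the number of iterations (Bullins et al., 2026; Loginov et al., 2026). Simulating those methods still takes about $d$ values per iteration.

### 1.2 Restricted strong convexity and intrinsic dimension

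Structured problems often have curvature only in the directions that the regularizer allows. This *restricted strong convexity* (RSC) is enough for gradient methods to converge linearly, possibly up to a statistical tolerance (Agarwal et al., 2012; Oymak et al., 2018). The associated intrinsic dimension $\delta$ is of order $s\log d$ for $s$-sparse vectors and $rp$ for $p\times p$ matrices of rank $r$.

Tang et al. (2017) combine RSC with randomization and acceleration. Their Two-Stage APCG locally halves the error in $\tilde O(d\sqrt{L/\mu_c})$ coordinate gradients, where $\mu_c$ is an effective RSC constant. The analysis assumes that the iterates do not blow out. It also needs a separable regularizer, which excludes the low-rank problems that partly motivate their paper. Structure improves $\mu_c$ in that bound but leaves the factor $d$ unchanged.

### 1.3 This work

We show that structure also reduces this factor, once queries in general directions are allowed. Write
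$$\mathcal Q(\chi):=d\log(2d)\log(2+\chi)+\sqrt{d\chi\log(2+\chi)}=\tilde O\big(d+\sqrt{d\chi}\big).$$
With constant success probability, $O(\mathcal Q(\chi))$ values of $f$ suffice in each of the following settings.

| Setting | Goal | $\chi$ |
|---|---|---|
| Any $g$; $f$ is $L$-smooth along $N$ atoms; $x^\star$ is within atomic distance $R$ | accuracy $\epsilon$ | $LR^2\log N/\epsilon$ |
| Any convex constraint; cone-restricted strong convexity | halve the distance | $\delta L/\mu_c$ |
| Any decomposable norm; RSC constant $\gamma$; restricted smoothness $L$ | halve the distance | $\delta L/\gamma$ |

For $p\times p$ matrices of rank $r$, the last row gives $\tilde O(p^2+p^{3/2}\sqrt{r\kappa})$ values with $\kappa=L/\gamma$, in place of $p^2\sqrt\kappa$. We know of no earlier bound for general constraints, or for the nuclear norm, that separates dimension from conditioning in this way. Section 5 shows that the additive term $d$ is necessary up to logarithms.

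Our method borrows several ingredients. The primal update is that of APCG and APPROX. Sampling in a barrier's local ellipsoid comes from Abernethy et al. (2008), and the sphere-to-ball identity from Flaxman et al. (2005). The mirror map is a weighted form of the entropic barrier of Bubeck and Eldan (2019). Laddha et al. (2020) earlier used isoperimetry to control that barrier's third derivative.

## 2. Accelerated directional descent with arbitrary convex constraints

### 2.1 A trace condition

Let $\mathcal X$ be a known compact convex set that meets $\operatorname{dom}g$. In applications it is a region known to contain $x^\star$.

**Definition 2.1** *The pair $(f,\mathcal X)$ satisfies the trace condition with constant $\mathcal L>0$ if there is a known $C^2$ function $\omega$, with $\nabla^2\omega\succ0$ on an open convex neighbourhood of $\mathcal X$, such that $0\le\omega\le1$ on $\mathcal X$ and*
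$$\operatorname{tr}\big(\nabla^2f(y)\,[\nabla^2\omega(x)]^{-1}\big)\le\mathcal L\quad\text{for all }x\in\mathcal X\text{ and almost all }y\in\mathbb R^d.\tag{2}$$

Mollifying $f$ preserves (2). When proving inequalities between values and gradients of $f$, we may therefore assume that $f$ is smooth.

A *dictionary* is a finite symmetric set $\mathcal A$ that spans $\mathbb R^d$. We say that $f$ is *$L$-smooth along $\mathcal A$* if $t\mapsto f(x+ta)$ has an $L$-Lipschitz derivative for all $x$ and all $a\in\mathcal A$. The Gaussian width of a set is $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle G,x\rangle$, where $G$ is standard Gaussian.

**Lemma 2.2** *The trace condition holds in the following cases.*

*(a) If $f$ is $L$-smooth along a dictionary $\mathcal A$ of size $N$ and $\mathcal X\subseteq x_0+R\operatorname{conv}\mathcal A$, it holds with $\mathcal L=4LR^2\log N$.*

*(b) If $f$ is $L$-smooth in the Euclidean norm and $\mathcal X$ is not a point, it holds with $\mathcal L=4Lw(\mathcal X)^2$.*

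The proof is in Appendix 6.1.

### 2.2 The algorithm

We first move $g$ into the constraint. By (2), every Hessian $H$ of $f$ satisfies $H\preceq\mathcal L\nabla^2\omega$ on $\mathcal X$. Midpoint convexity of $\mathcal L\omega(x)-\frac12x^\top Hx$ then gives
$$(x-x')^\top H(x-x')\le8\mathcal L\qquad(x,x'\in\mathcal X).$$

Fix $x_0\in\mathcal X$. With $d$ derivatives, or $d+1$ values and a small difference step, compute $q$ such that $|\langle q-\nabla f(x_0),x-x'\rangle|\le\mathcal L$ for $x,x'\in\mathcal X$. The function $\tilde f=f-\langle q,\cdot\rangle$ varies by at most $5\mathcal L$ on $\mathcal X$. Set $\tilde g=g+\langle q,\cdot\rangle$ and
$$K=\{(x,t):x\in\mathcal X,\ \tilde g(x)\le t\le\min_{\mathcal X}\tilde g+5\mathcal L\},\qquad\varphi(x,t)=\tilde f(x)+t.$$
The set $K$ is compact and convex. On it, $\varphi(x,t)\ge F(x)$ and $\varphi$ varies by at most $10\mathcal L$. Moreover $\varphi^\star:=\min_K\varphi=\min_{\mathcal X}F$.

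Identify the affine hull of $K$ with $\mathbb R^D$, where $D\le d+1$. If $D=1$, the $x$-component is constant on $K$ and the problem is solved. Assume $D\ge2$, and regard $\omega$ as a function on $K$. Define
$$\Lambda(s)=\log\int_K\exp\big(\langle s,u\rangle-D\omega(u)\big)\,du,\qquad z(s)=\nabla\Lambda(s),\qquad C(s)=\nabla^2\Lambda(s).$$
Thus $z(s)\in K$ and $C(s)\succ0$ are the mean and covariance of a log-concave probability measure $\mu_s$ on $K$. Computing them requires no queries.

We use the following theorem of Klartag (2023). There is $\sigma\ge1$ with $\sigma^2=O(\log 2d)$ such that, for every log-concave random vector $Y$ in dimension at most $d+1$ and every locally Lipschitz $h$,
$$\operatorname{Var}h(Y)\le\sigma^2\,\|\operatorname{Cov}Y\|_{\rm op}\,\mathbb E\|\nabla h(Y)\|^2.\tag{3}$$
Unmarked norms are Euclidean. The parameters of the method are
$$c=\frac1{40\sigma},\qquad\Gamma=D\log\frac{64\mathcal L}{\epsilon},\qquad W_1=\frac{D^2}{100\mathcal L},\qquad B(W)=\min\{W,\sqrt{WW_1}\}.$$
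Let $\operatorname{clip}_c$ denote projection onto $[-c,c]$.

---

**Algorithm 1** Accelerated directional descent

**Initialize:** $s=0$, $y=z(0)$, $W=D/(100\mathcal L)$.

**while** $W<2\Gamma/\epsilon$ **do**

1. Set $z=z(s)$, $S=C(s)^{1/2}$, $a=B(W)/(12D)$ and $\hat y=(Wy+az)/(W+a)$.
2. Draw $U$ uniformly from the unit sphere and, independently, $U'$ uniformly from the unit ball. Query
$$X=Da\langle\nabla\varphi(\hat y),SU\rangle,\qquad X'=Da\langle\nabla\varphi(\hat y),SU'\rangle.$$
3. Update $s\leftarrow s-\operatorname{clip}_c(X)\,S^{-1}U$.
4. If $|X'|\le c$, *advance*: set $(y,W)\leftarrow(\hat y,W+a)$.
5. Update $y\leftarrow y+\frac{B(W)}W\,(z(s)-z)$.

**Output:** the $x$-component of $y$.

---

Clipping shortens the mean dual step by an unknown factor. The second query makes the method advance with a probability exactly equal to that factor.

**Theorem 2.3** *Assume the trace condition and let $0<\epsilon\le\mathcal L$. Algorithm 1 returns $x\in\mathcal X$ with*
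$$\mathbb EF(x)-\min_{\mathcal X}F\le\epsilon,$$
*using $O(\mathcal Q(\mathcal L/\epsilon))$ directional derivatives in expectation.*

*Moreover, for every $\epsilon>0$ and $\rho\in(0,1)$, an $\epsilon$-minimizer of $F$ on $\mathcal X$ can be found with probability at least $1-\rho$ from $O(\mathcal Q(\mathcal L/\epsilon)\log(2/\rho))$ values of $f$. All implied constants are absolute.*

Combining this with Lemma 2.2(a) gives:

**Corollary 2.4** *Suppose that $f$ is $L$-smooth along a dictionary $\mathcal A$ of size $N$, and that $x^\star\in x_0+R\operatorname{conv}\mathcal A$. For every $g$, problem (1) can be solved to accuracy $\epsilon$ with probability at least $1-\rho$ from $O(\mathcal Q(LR^2\log N/\epsilon)\log(2/\rho))$ values.*

**Remarks:**

- The bound does not depend on $g$ or on the size of $\nabla f(x^\star)$. The regularizer need not be related to the dictionary.
- Every norm is approximated within a factor of two by a dictionary with $\log N=O(d)$. Hence $\tilde O(d+d\sqrt{LR^2/\epsilon})$ values suffice in every norm. In contrast, the gradient complexity in $\ell_\infty$ is $\tilde\Omega(LR^2/\epsilon)$ for deterministic methods in high dimension (Guzmán and Nemirovski, 2015).
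- Suppose that $f=\frac1n\sum_if_i$ is spread over $n$ machines with shared randomness. A query then costs one scalar per machine, so the theorem also bounds communication.
- Each iteration needs the moments of a log-concave measure. We claim no improvement in arithmetic cost.

### 2.3 Cone-restricted strong convexity

Let $g$ be the indicator of a closed convex set $\mathcal K$. Let $\mathcal C$ be its tangent cone at $x^\star$, and put $\delta=w(\mathcal C\cap\{\|v\|\le1\})^2$. The cone-restricted strong convexity of Tang et al. (2017, Definition 2.1), together with optimality of $x^\star$, implies
$$f(x)-f(x^\star)\ge\frac{\mu_c}2\|x-x^\star\|^2\qquad(x\in\mathcal K).\tag{4}$$

**Theorem 2.5** *Assume that $f$ is $L$-smooth and satisfies (4), and let $\|x_0-x^\star\|\le r_0$. With probability at least $1-\rho$, a point $x\in\mathcal K$ with $f(x)-f(x^\star)\le\frac{\mu_c}2 4^{-J}r_0^2$ is found from*
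$$O\big(J\,\mathcal Q(\delta L/\mu_c)\log(2J/\rho)\big)$$
*values of $f$. The method does not need to know $\delta$.*

**Proof** Suppose that the current point $\bar x$ is within distance $r$ of $x^\star$. Take $\mathcal X=\{x\in\mathcal K:\|x-\bar x\|\le r\}$. Its width can be computed without queries. Since $\mathcal X-x^\star\subseteq\mathcal C\cap\{\|v\|\le2r\}$, Lemma 2.2(b) gives $\mathcal L\le16Lr^2\delta$.

Apply Theorem 2.3 with $\epsilon=\mu_cr^2/8$ and failure probability $\rho/J$. By (4), the new point is within $r/2$ of $x^\star$. Repeat $J$ times. ∎

## 3. The convergence analysis

Fix an iteration. Change coordinates linearly, and transform $s$ dually, so that $C(s)=I$. Write $Z(\xi)=z(s+\xi)-z(s)$. The next two lemmas are proved in Appendices 6.2 and 6.3.

**Lemma 3.1** *In these coordinates:*

*(a) $\frac12I\preceq\nabla Z(\xi)\preceq2I$ whenever $\|\xi\|\le1/4$.*

*(b) On the same ball, the Laplacian of $Z$ along any subspace has norm at most $6\sigma\sqrt D$.*

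*(c) $\operatorname{tr}\nabla^2\varphi\le\mathcal L/D$ on $\mathbb R^D$. In particular, $\varphi$ is $(\mathcal L/D)$-smooth.*

**Lemma 3.2** *Let $\varphi$ be smooth and convex with $\operatorname{tr}\nabla^2\varphi\le\ell$. Let $V$ be uniform on the unit sphere of $\mathbb R^k$, and let $T$ be an $l$-Lipschitz map from that sphere to $\mathbb R^D$. Then*
$$\mathbb E\varphi(T(V))\le\varphi(\mathbb ET(V))+9\ell l^2/k.$$

We can now describe one random step. Put
$$v=a\nabla\varphi(\hat y),\quad\xi=-\operatorname{clip}_c(D\langle v,U\rangle)U,\quad h=Z(\xi),\quad\alpha=\mathbb P(|X'|\le c),\quad Q=\alpha D\|v\|^2.$$
Expectations are conditional on the past.

**Lemma 3.3** *The step satisfies*
$$\mathbb E\xi=-\alpha v,\qquad\mathbb E\|\xi\|^2\le Q,\qquad c^2(1-\alpha)\le Q,\tag{5}$$
$$\langle v,\mathbb Eh\rangle\le-\frac Q{4D},\qquad\|\mathbb Eh\|\le3\alpha\|v\|.\tag{6}$$
*For every $u\in\mathbb R^D$ and $\beta\ge0$, it also satisfies*
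$$\mathbb E\varphi(u+\beta h)\le\varphi(u)+\beta\langle\nabla\varphi(u),\mathbb Eh\rangle+85\beta^2\mathcal LQ/D^2.\tag{7}$$

**Proof** The case $v=0$ is trivial. Otherwise set
$$\hat v=v/\|v\|,\qquad\zeta=|\langle\hat v,U\rangle|,\qquad t=\|\xi\|=\min\{c,D\|v\|\zeta\}.$$

*Moments.* For a Lipschitz function $\psi$, the divergence theorem gives $\mathbb E[\psi(U)U]=D^{-1}\mathbb E\nabla\psi(U')$. Applying this to $\psi=\operatorname{clip}_c(D\langle v,\cdot\rangle)$ yields $\mathbb E\xi=-\alpha v$. Consequently
$$\mathbb E[t\zeta]=\alpha\|v\|,\qquad\mathbb Et^2\le D\|v\|\,\mathbb E[t\zeta]=Q.$$
The vector $U'$ is distributed as $U$ times an independent factor in $[0,1]$. Hence $1-\alpha\le\mathbb P(t=c)\le Q/c^2$, which proves (5).

We next use Chebyshev's association inequality twice. First, $t$ is nondecreasing in $\zeta$, and $\mathbb E\zeta\ge(2D)^{-1/2}$. Therefore
$$\mathbb Et\le\sqrt{2D}\,\alpha\|v\|.\tag{8}$$
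Second, $t/\zeta$ is nonincreasing in $\zeta$. Under the law reweighted by $\zeta^2$, this gives $\mathbb E[t\zeta^3]\le\mathbb E[t\zeta]\,\mathbb E\zeta^4/\mathbb E\zeta^2\le3\alpha\|v\|/D$. Therefore
$$\mathbb E[t^2\zeta^2]\le D\|v\|\,\mathbb E[t\zeta^3]\le3Q/D.\tag{9}$$

*Drift.* Conditionally on $\zeta$,
$$\xi=-t\zeta\hat v+t\sqrt{1-\zeta^2}\,V,$$
where $V$ is uniform on the unit sphere of $v^\perp$. This subspace has dimension $k=D-1\ge D/2$.

Suppose that a function on a $k$-dimensional ball of radius $r$ has Laplacian bounded by $M$. Then its mean over the boundary differs from its value at the centre by at most $Mr^2/(2k)$. By Lemma 3.1(b),
$$m:=\mathbb E[h\mid\zeta]=Z(-t\zeta\hat v)+m',\qquad\|m'\|\le6\sigma t^2/\sqrt D.$$
Since $t\le c=1/(40\sigma)$, inequality (8) gives $\mathbb E\|m'\|\le\alpha\|v\|/4$. Lemma 3.1(a) gives
$$\langle\hat v,Z(-t\zeta\hat v)\rangle\le-t\zeta/2,\qquad\|Z(-t\zeta\hat v)\|\le2t\zeta.$$
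Taking expectations proves (6). The same bounds give $\|m\|^2\le8t^2\zeta^2+t^2/D$, so $\mathbb E\|m\|^2\le25Q/D$ by (9).

*Curvature.* Given $\zeta$, the vector $h$ is a $2t$-Lipschitz function of $V$. Lemmas 3.2 and 3.1(c) imply
$$\mathbb E[\varphi(u+\beta h)\mid\zeta]\le\varphi(u)+\beta\langle\nabla\varphi(u),m\rangle+\frac{\beta^2\mathcal L}D\Big(\frac{\|m\|^2}2+\frac{72t^2}D\Big).$$
Averaging over $\zeta$ proves (7). ∎

**Proof of Theorem 2.3** We prove the first statement here and the second in Appendix 6.4. A superscript $+$ marks a quantity at the end of an iteration.

**Part 1: feasibility.** We claim that $Wy=B(W)z+(W-B(W))\bar u$ for some $\bar u\in K$. This holds initially, since $B(W)=W$ there. Steps 4 and 5 give
$$W^+y^+=B(W^+)z^++(W-B(W))\bar u+\big(W^+-W-B(W^+)+B(W)\big)z.$$
The last coefficient is nonnegative because $B$ is 1-Lipschitz. The claim follows by induction, and so $y\in K$ throughout.

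**Part 2: the Lyapunov function.** Let $u^\star$ minimize $\varphi$ on $K$. Put $\eta=\epsilon/(20\mathcal L)$ and $u=(1-\eta)u^\star+\eta z(0)$. Then $\varphi(u)-\varphi^\star\le\epsilon/2$.

Let $\nu$ be the image of $\mu_0$ under the contraction with centre $u^\star$ and ratio $\eta$. Its mean is $u$, and $d\nu/d\mu_0\le\eta^{-D}\exp(D)$ because $0\le\omega\le1$. Jensen's inequality therefore gives
$$\mathcal D(s):=\Lambda(s)-\Lambda(0)-\langle s,u\rangle+D\big(1+\log(1/\eta)\big)\ge0.$$
Define
$$\mathcal T=W(\varphi(y)-\varphi^\star)+\mathcal D(s).$$
This quantity is nonnegative, and initially it is at most $D/10+D(1+\log(1/\eta))\le\Gamma$.

**Part 3: one iteration.** Lemma 3.1(a) and (5) give
$$\mathbb E\mathcal D(s^+)\le\mathcal D(s)-\alpha\langle v,z-u\rangle+Q.\tag{10}$$

Let $b=\|\nabla\varphi(y)-\nabla\varphi(\hat y)\|$. The decision in step 4 is independent of $h$. Apply (7) at $\hat y$ if the method advances, and at $y$ if it does not.

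In both cases $B(W^+)^2/W^+\le W_1$, so after multiplication by $W^+$ the last term of (7) is at most $0.85Q$. Also $B(W^+)\ge B(W)=12Da$, so (6) gives $B(W^+)\langle\nabla\varphi(\hat y),\mathbb Eh\rangle\le-3Q$. Hence
$$\begin{aligned}\mathbb E[W^+(\varphi(y^+)-\varphi^\star)]\le{}&\alpha(W+a)(\varphi(\hat y)-\varphi^\star)+(1-\alpha)W(\varphi(y)-\varphi^\star)\\&+3\alpha B(W)\|v\|b-2.15Q.\end{aligned}\tag{11}$$

Convexity and $(\mathcal L/D)$-smoothness give
$$\varphi(y)\ge\varphi(\hat y)+\langle\nabla\varphi(\hat y),y-\hat y\rangle+\frac{Db^2}{2\mathcal L},\qquad\varphi(u)\ge\varphi(\hat y)+\langle\nabla\varphi(\hat y),u-\hat y\rangle.$$
Add these with weights $W$ and $a$. Since $W(y-\hat y)+a(u-\hat y)=a(u-z)$, we obtain
$$(W+a)(\varphi(\hat y)-\varphi^\star)\le W(\varphi(y)-\varphi^\star)+\frac{a\epsilon}2+\langle v,z-u\rangle-\frac{WDb^2}{2\mathcal L}.\tag{12}$$
The terms involving $b$ satisfy
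$$3\alpha B(W)\|v\|b-\frac{\alpha WDb^2}{2\mathcal L}\le\frac{9\alpha\|v\|^2\mathcal LW_1}{2D}=0.045Q.$$
In the sum of (10) and (11), the inner products cancel by (12). Using (5) once more,
$$\mathbb E\mathcal T^+\le\mathcal T+\frac{\alpha a\epsilon}2-Q\le\mathcal T+\frac\epsilon2\,\mathbb E[W^+-W]-c^2(1-\alpha).\tag{13}$$

**Part 4: counting iterations.** Let $M$ be the number of iterations so far that did not advance. By (13), $\mathcal T-\epsilon W/2+c^2M$ is a supermartingale.

The successive distinct values of $W$ are deterministic. The last of them, $W_{\rm end}$, lies in $[2\Gamma/\epsilon,3\Gamma/\epsilon]$. The supermartingale is thus bounded below, and optional stopping with Fatou's lemma gives $\mathbb EM\le3\Gamma/c^2$. In particular the algorithm terminates almost surely, and at termination
$$\mathbb E\varphi(y)-\varphi^\star\le\Gamma/W_{\rm end}+\epsilon/2\le\epsilon.$$

While $W\le W_1$, each advance multiplies $W$ by $1+1/(12D)$, so there are $O(\Gamma)$ such advances. Afterwards each advance increases $\sqrt W$ by at least $a/(3\sqrt W)=1/(360\sqrt{\mathcal L})$. The expected number of queries is therefore
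$$d+O\big(\sigma^2\Gamma+\sqrt{\mathcal L\Gamma/\epsilon}\big)=O(\mathcal Q(\mathcal L/\epsilon)).\qquad∎$$

## 4. Multi-stage descent for decomposable regularizers

Theorem 2.5 uses the global smoothness constant. For decomposable norms we can restrict smoothness as well.

**Definition 4.1** (Agarwal et al., 2012) *A norm $\mathcal R$ is decomposable over subspaces $\mathcal M\subseteq\overline{\mathcal M}$ if $\mathcal R(x+x')=\mathcal R(x)+\mathcal R(x')$ whenever $x\in\mathcal M$ and $x'\perp\overline{\mathcal M}$. For $\overline{\mathcal M}\ne\{0\}$, its compatibility constant is $\Phi=\max\{\mathcal R(x):x\in\overline{\mathcal M},\|x\|=1\}$.*

We assume the RSC inequality used by Tang et al. (2017):
$$f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle\ge\frac\gamma2\|x-x^\star\|^2-\tau\mathcal R(x-x^\star)^2,\qquad32\tau\Phi^2\le\gamma.\tag{14}$$
The condition on $\tau$ holds whenever their effective constant $\gamma/2-32\tau\Phi^2$ is positive.

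Let $\mathcal A$ be a dictionary of size $N$ with $\{\mathcal R\le1\}\subseteq2\operatorname{conv}\mathcal A$, and let $f$ be $L$-smooth along $\mathcal A$. Define
$$\delta=\Phi^2\log N,\qquad\varepsilon_{\mathcal M}=\min_{m\in\mathcal M}\mathcal R(x^\star-m).$$
Standard nets of spheres give the following examples.

| Structure of $x^\star$ | Smoothness needed along unit vectors that are | $\delta$ |
|---|---|---|
| $s$ nonzero entries | coordinate vectors | $O(s\log 2d)$ |
| $s$ active groups among $n_g$ groups of size $k$ | supported on one group | $O(s(k+\log n_g))$ |
| $p\times p$ matrix of rank $r$ | rank-one matrices | $O(rp)$ |

Each stage of the next algorithm adds a multiple of $\mathcal R$ that shrinks with the radius. This is similar in spirit to the homotopy method of Xiao and Zhang (2013).

---

**Algorithm 2** Multi-stage directional descent

**Inputs:** $x_0$, a bound $R_0\ge\mathcal R(x_0-x^\star)$, the ratio $\gamma/\Phi^2$, and $J,\rho$.

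**for** $j=0,\dots,J-1$ **do**

1. Set $R_j=2^{-j}R_0$ and $\lambda_j=\gamma R_j/(1536\Phi^2)$.
2. Use Theorem 2.3 to minimize $F+\lambda_j\mathcal R$ over $\{x:\mathcal R(x-x_j)\le R_j\}$, with accuracy $\lambda_jR_j/16$ and failure probability $\rho/J$. Call the result $x_{j+1}$.

**Output:** $x_J$.

---

**Theorem 4.2** *Under these assumptions, let $J\ge1$ satisfy $R_J:=2^{-J}R_0\ge16\varepsilon_{\mathcal M}$. Algorithm 2 uses*
$$O\big(J\,\mathcal Q(\delta L/\gamma)\log(2J/\rho)\big)$$
*values of $f$. With probability at least $1-\rho$,*
$$\mathcal R(x_J-x^\star)\le R_J,\qquad F(x_J)-F(x^\star)\le\frac{\gamma R_J^2}{128\Phi^2}.$$

**Remarks:**

- The rate is global and needs no assumption on the iterates.
- The usual choice is $g=\lambda\mathcal R$, but $g$ may be any proper closed convex function.
- If $x^\star\in\mathcal M$, the convergence continues to arbitrary accuracy.

**Proof** Assume inductively that $\mathcal R(x_j-x^\star)\le R_j$ and that stage $j$ succeeds. Write $x=x_{j+1}$ and $\Delta=x-x^\star$. Then $\mathcal R(\Delta)\le2R_j$. Comparison with the feasible point $x^\star$ gives
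$$F(x)-F(x^\star)+\lambda_j\big(\mathcal R(x)-\mathcal R(x^\star)\big)\le\lambda_jR_j/16.$$
It follows that
$$\mathcal R(x)-\mathcal R(x^\star)\le R_j/16,\qquad F(x)-F(x^\star)\le3\lambda_jR_j.\tag{15}$$

Split $\Delta=\Delta_1+\Delta_2$ with $\Delta_1\in\overline{\mathcal M}$ and $\Delta_2\perp\overline{\mathcal M}$. Decomposability and the triangle inequality give
$$\mathcal R(x)\ge\mathcal R(x^\star)-2\varepsilon_{\mathcal M}+\mathcal R(\Delta_2)-\mathcal R(\Delta_1).$$
Since $\varepsilon_{\mathcal M}\le R_j/32$, we obtain
$$\mathcal R(\Delta)\le R_j/8+2\Phi\|\Delta\|.\tag{16}$$

By optimality of $x^\star$, the gap $F(x)-F(x^\star)$ is at least the left side of (14). Hence (15) yields
$$2\Phi\|\Delta\|\le2\Phi\sqrt{6\lambda_jR_j/\gamma}+2\Phi\sqrt{2\tau/\gamma}\,\mathcal R(\Delta)\le R_j/8+\mathcal R(\Delta)/2.$$
With (16), this gives $\mathcal R(\Delta)\le R_j/2$ and completes the induction. The objective bound is (15) at $j=J-1$.

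Finally, Lemma 2.2(a) gives $\mathcal L=16LR_j^2\log N$ in stage $j$. Its ratio to the required accuracy is $O(\delta L/\gamma)$. ∎

## 5. Limits on further improvement

The additive term $d$ is needed, up to logarithms, even for a perfectly conditioned problem with a one-sparse solution. The proof is an adaptive-sensing argument in the style of Arias-Castro et al. (2013).

**Proposition 5.1** *Let $\lambda=3\sqrt{\log d}$, $g=\lambda\|\cdot\|_1$ and $f(x)=\frac12\|x\|^2-\langle b,x\rangle$. Suppose that a randomized method makes at most $M$ queries. Suppose also that, whenever $x^\star$ is one-sparse with $\|x^\star\|_1\le10\lambda$, it finds $x$ with $\|x-x^\star\|_1\le2.5\lambda$ with probability at least $2/3$. Then $M=\Omega(d/\log d)$.*

**Proof** Let $b=G+10\lambda e_j$ with $j$ uniform. With probability $1-o(1)$ we have $\|G\|_\infty\le\lambda$. In that case $x^\star$ is a multiple of $e_j$ with size between $8\lambda$ and $10\lambda$. For large $d$, the largest entry of the output therefore identifies $j$ with probability at least $1/2$.

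Each query reveals one linear functional of $b$. We may assume that these functionals are adaptively chosen orthonormal vectors $v_1,\dots,v_M$. Let $P_j$ be the law of the transcript given $j$, and let $P_0$ be its law when $b=G$. The chain rule gives
$$\frac1d\sum_j\mathrm{KL}(P_0\|P_j)=\frac{50\lambda^2}d\,\mathbb E_0\sum_{i,j}\langle v_i,e_j\rangle^2=\frac{50\lambda^2M}d.$$
By Pinsker's inequality, the probability of identifying $j$ is at most $1/d+5\lambda\sqrt{M/d}$. ∎

Thus, when $\delta L/\gamma\le d$, the cost of a constant-factor reduction in Theorem 4.2 is worst-case optimal up to logarithms.

We do not prove a matching lower bound for the square-root term. That term is, however, tied to the Euclidean problem. Consider the group norm with groups of size $k\ge\log d$, so that $\log N=O(k)$. A Euclidean distance $r$ is a group distance of at most $r\sqrt{d/k}$, and Corollary 2.4 returns the usual term $d\sqrt{Lr^2/\epsilon}$. A polynomial improvement of that corollary's square-root term, for any one such $k$, would therefore improve accelerated random search on unstructured problems.

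## 6. Appendix

### 6.1 The proof for Lemma 2.2 (two sources of the trace condition)

Let $\mathcal X'$ be a convex body containing $\mathcal X$ in its interior, and let $h$ be its support function. Suppose that $\psi$ is smooth, $\nabla^2\psi\succ0$ and $h\le\psi\le h+b$.

The conjugate $\psi^*$ then takes values in $[-b,0]$ on $\mathcal X'$. For interior $x$, its defining supremum is attained at the unique $s$ with $\nabla\psi(s)=x$. By the inverse function theorem, $\omega=1+\psi^*/b$ is smooth on the interior and
$$[\nabla^2\omega(x)]^{-1}=b\nabla^2\psi(s).$$

For (a), take $\mathcal X'=x_0+2R\operatorname{conv}\mathcal A$, $b=\log N$ and
$$\psi(s)=\langle s,x_0\rangle+\log\sum_{a\in\mathcal A}\exp(2R\langle s,a\rangle).$$
The Hessian of $\psi$ is the covariance of $2Ra$ under a distribution with full support on $\mathcal A$. It is therefore positive definite and at most $4R^2\mathbb E[aa^\top]$. Since $a^\top\nabla^2f\,a\le L$, inequality (2) follows.

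For (b), let $\mathcal X'$ be the closed Euclidean neighbourhood of $\mathcal X$ of radius $w(\mathcal X)/\sqrt d$. Take $b=w(\mathcal X')\le2w(\mathcal X)$ and $\psi(s)=\mathbb Eh(s+G)$. Jensen's inequality and subadditivity give $h\le\psi\le h+b$. The Hessian is positive definite because $h$ is convex and is not affine on any line. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\psi(s)=\mathbb E\langle G,\nabla h(s+G)\rangle\le\mathbb Eh(G)=b.$$
Hence the left side of (2) is at most $Lb^2$. ∎

### 6.2 The proof for Lemma 3.1 (the local geometry)

For (a), recall that a centred real log-concave variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2019). Thus $\Lambda$ is self-concordant. The standard Hessian comparison (Nesterov and Nemirovskii, 1994) gives
$$(1-\|\xi\|)^2I\preceq C(s+\xi)\preceq(1-\|\xi\|)^{-2}I\qquad(\|\xi\|<1).$$
This proves (a), since $\nabla Z(\xi)=C(s+\xi)$.

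For (b), let $P$ be the orthogonal projector onto the subspace, and let $Y$ be a centred sample from $\mu_{s+\xi}$. Third derivatives of $\Lambda$ are centred third moments, so the Laplacian equals $\mathbb E[Y\|PY\|^2]$. By (3) and part (a),
$$\operatorname{Var}\|PY\|^2\le8\sigma^2\,\mathbb E\|PY\|^2\le16\sigma^2D.$$
By Cauchy–Schwarz, the inner product of the Laplacian with any unit vector is at most $\sqrt2\cdot4\sigma\sqrt D\le6\sigma\sqrt D$.

For (c), we use the inequality of Brascamp and Lieb (1976). Suppose that a density is proportional to $\exp(-V)$ times a log-concave function, where $\nabla^2V\succ0$. Then
$$\operatorname{Var}\langle\theta,x\rangle\le\mathbb E\,\theta^\top[\nabla^2V(x)]^{-1}\theta\qquad\text{for all }\theta.$$
The additional log-concave factor is covered by smooth approximation, since it only increases the Hessian of the potential.

By Prékopa's theorem, the $x$-marginal of $\mu_s$ has this form on the affine hull of its support, with $V=D\omega$. Restricting to that hull can only decrease the right side, because $\theta^\top M^{-1}\theta=\sup_v\{2\langle\theta,v\rangle-v^\top Mv\}$. Therefore
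$$\operatorname{Cov}_{\mu_s}(x)\preceq D^{-1}\,\mathbb E[\nabla^2\omega(x)]^{-1}.$$
The function $\varphi$ differs from $f(x)$ by an affine function. Hence (2) gives, at every point,
$$\operatorname{tr}(\nabla^2\varphi\,C(s))=\operatorname{tr}\big(\nabla^2f\,\operatorname{Cov}_{\mu_s}(x)\big)\le\mathcal L/D.\qquad∎$$

### 6.3 The proof for Lemma 3.2 (Lipschitz images of a sphere)

Let $\bar T=\mathbb ET(V)$, and define $\tilde T(x)=\|x\|\,(T(x/\|x\|)-\bar T)$ with $\tilde T(0)=0$. Since $\|T-\bar T\|\le2l$, the map $\tilde T$ is $3l$-Lipschitz.

For a standard Gaussian $G\in\mathbb R^k$, we have $\mathbb E\tilde T(G)=0$ and $m_k:=\mathbb E\|G\|\ge\sqrt{k/2}$. Conditioning on $G/\|G\|$ and applying Jensen's inequality gives
$$\mathbb E\varphi(T(V))\le\mathbb E\varphi\big(\bar T+\tilde T(G)/m_k\big).$$

Realize $G$ as the endpoint $G_1$ of a Brownian motion $(G_t)$. The martingale representation is
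$$\tilde T(G_1)/m_k=\int_0^1\Sigma_t\,dG_t,\qquad\Sigma_t=\mathbb E[\nabla\tilde T(G_1)\mid G_t]/m_k.$$
Here $\|\Sigma_t\|_{\rm op}^2\le18l^2/k$. By Itô's formula, the expected increase of $\varphi$ along this martingale is
$$\frac12\,\mathbb E\int_0^1\operatorname{tr}(\nabla^2\varphi\,\Sigma_t\Sigma_t^\top)\,dt\le9\ell l^2/k.\qquad∎$$

### 6.4 The proof for Theorem 2.3 (function values)

We may replace $\epsilon$ by $\min\{\epsilon,\mathcal L\}$. Run Algorithm 1 with accuracy $\epsilon/8$, and cut it off after eight times the bound on its expected number of iterations. By Markov's inequality, with probability at least $3/4$ it terminates in time with gap strictly below $\epsilon$.

Now replace each derivative by a forward difference with step $\varsigma$. We claim that some $\varsigma>0$, depending only on known data, keeps the success probability at least $1/2$.

Once $K$ is fixed, normalize $\varphi(z(0))=0$. Section 3 applies to every convex $C^{1,1}$ function $\varphi$ that varies by at most $10\mathcal L$ on $K$ and satisfies $\operatorname{tr}(\nabla^2\varphi\,C(s))\le\mathcal L/D$ almost everywhere, for all $s$. By the Arzelà–Ascoli theorem, this class is compact under locally uniform convergence of values and gradients.

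If the claim failed, there would be $\varsigma_j\to0$ and $\varphi_j\to\varphi$ in this class with success probabilities below $1/2$. Couple these runs with the exact run on $\varphi$ by using the same random directions. Every operation is continuous in the oracle answers except the test $|X'|\le c$, where equality has probability zero. The finitely many iterates therefore converge almost surely, and so do the final gaps. By Fatou's lemma, the success probabilities have lower limit at least $3/4$, a contradiction.

Finally, repeat the procedure $O(\log(2/\rho))$ times and keep the point with the smallest value of $F$. ∎
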